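# Complementary Smoothing Beyond Affine Maps: Sharp Error Exponents for Perspective and Nonrigid Warps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warping an image distorts the blur that was applied to it beforehand. For affine warps, the complementary smoothing of Buchanan, Yan, Haber and Wright removes this distortion exactly with a second gaussian filter. We ask how well any smoothing filter can do the same for a nonlinear warp. Exact compensation is possible only for affine maps, and exponentially accurate compensation characterizes real-analytic ones. For weakly nonlinear analytic warps, including homographies, we find the exact exponent of the optimal error in every dimension. It is an explicit function of the first two derivatives of the warp, and three collinear spikes already force it. We also determine the amount of smoothing required by polynomial warps of every degree. In statistical terms, these results give sharp rates for nonlinearly transforming the unknown mean of a gaussian sample.

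## 1 Introduction

An image with sharp features has to be blurred slightly before it can be interpolated and warped. The warp then stretches the blur along with the scene, so a correctly aligned image no longer matches its template. In their construction of invariant networks by unrolled optimization, Buchanan, Yan, Haber and Wright [BYHW22] resolve this with *complementary smoothing*. For an affine map $\tau(x)=Ax+b$ and gaussian densities $g$ indexed by covariance, it rests on the identity

$$g_{\sigma^2I-\sigma_0^2AA^*}*\tau_\#\big[g_{\sigma_0^2I}(\cdot-u)\big]=g_{\sigma^2I}(\cdot-\tau(u)),\tag{1}$$

where $\tau_\#$ is the mass-preserving warp. A single filter turns every blurred spike into a round gaussian at the warped location, without knowing where the spikes are. This reduces their registration cost to a function of spike positions, which is the first step of their convergence proof.

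The transformations that motivate their work also include homographies and nonrigid deformations, where (1) has no evident analogue. Substituting the Jacobian for $A$ misplaces each spike by about $\frac12\sigma_0^2\Delta\tau$. This raises the question:

> **How accurately can a smoothing filter undo the effect of a nonlinear warp on a gaussian blur?**

We allow every nonnegative, mass-preserving, spatially varying filter. For an analytic warp $Au+\frac{\varepsilon}{2}B(u,u)+\cdots$ that bends on the length scale $1/\varepsilon$, we show that the smallest possible error is

$$\exp\Big(-\frac{\rho^2+o(1)}{2\varepsilon^2}\Big),\qquad \rho=\min_{|v|=1}\frac{\sigma^2-\sigma_0^2|Av|^2}{\sigma\sigma_0^2\,|B(v,v)|}.\tag{2}$$

The lower bound comes from a Cauchy–Schwarz inequality for three spikes. The main work is to show that nothing else affects the exponent: neither the higher derivatives of the warp, nor the continuum of other spike positions, nor conservation of mass.

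Section 2 reviews earlier work. Section 3 formulates the problem and gives an explicit filter. Section 4 states the sharp results, which are proved in the appendices.

## 2 Related Work

**Smoothing under image transformations.** The affine covariance of gaussians underlies shape-adapted smoothing [LG97]. In graphics it is applied to perspective maps through a local affine approximation [Hec89]. Mobahi, Zitnick and Ma [MZM12] derive spatially varying kernels for homographies, in order to smooth an alignment cost over its parameters. These works do not study the optimal compensation of a prefilter.

**Comparison of experiments.** A smoothing filter is a Markov kernel, so our error is a deficiency in the sense of Le Cam [LeC64]. The linear case is classical [HT74]. The closest work is by Lou, Bresler and Pananjady [LBP25], who ask how to turn one sample of $N(\theta,1)$ into a sample of $N(f(\theta),\sigma^2)$. For bounded $\theta$ and a class of links $f$ that includes polynomials, they give efficient procedures with error $\delta$ and $\sigma^2$ polylogarithmic in $1/\delta$. We know of no earlier matching lower bound over all kernels. For polynomial links, Theorem 4.2 gives the optimal order of $\sigma^2$ in every degree and the optimal constant in degree two. Clipping a signed kernel, as we do in Theorem 4.3, is their device [LBP24]. Our sharp upper bounds use a different construction.

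**Complex-analytic methods.** Only affine maps induce bounded composition operators on gaussian reproducing kernel Hilbert spaces [IIS19], and Proposition 3.1 is an elementary counterpart for Markov kernels. We also borrow three classical ideas:

- imaginary gaussian noise inverts a gaussian blur [HW55, SC95];
- matching moments makes gaussian mixtures extremely close [GV01];
- the Laplace transform of a positive measure satisfies $|M(x+iy)|\le M(x)$, as in Marcinkiewicz's theorem [Mar39].

## 3 Complementary Filters for Nonlinear Warps

**Notation.** Warps map subsets of $\mathbb R^n$ to $\mathbb R^m$; for images, $n=m=2$. On complex vectors, $z\cdot z'=\sum_j z_jz_j'$ and $|z|$ is the euclidean norm. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the $L^1$ or total variation norm. In dimension $d$, let $g_h(z)=(2\pi h)^{-d/2}e^{-z\cdot z/2h}$. For real $w$ and complex $\zeta$,

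$$|g_h(w-\zeta)|=g_h(w-\operatorname{Re}\zeta)\,e^{|\operatorname{Im}\zeta|^2/2h},\qquad \int g_h(w-\zeta)\,dw=1.\tag{3}$$

Holomorphic functions are assumed to be real at real points.

### 3.1 Conceptual Framework

A *smoothing filter* is a Markov kernel $K(x,dw)$, acting on images by $Kf=\int f(x)K(x,\cdot)\,dx$. It includes the warp itself, and it may depend arbitrarily on $\tau$. For spikes in a region $U$, the optimal error is

$$\mathcal E_{\sigma_0,\sigma}(\tau,U)=\inf_K\ \sup_{u\in U}\big\|Kg_{\sigma_0^2}(\cdot-u)-g_{\sigma^2}(\cdot-\tau(u))\big\|_1 .$$

By linearity, this is also the optimal worst-case error over all scenes of unit mass in $U$. It is invariant under translations of either space, and

$$\mathcal E_{\sigma_0,\sigma}(\tau,U)=\mathcal E_{a\sigma_0,b\sigma}\big(b\,\tau(\cdot/a),aU\big)\qquad(a,b>0).\tag{4}$$

**Proposition 3.1 (Exact Compensation).** *Let $U$ be nonempty, open and convex, and let $\tau$ be any map. Then $\mathcal E_{\sigma_0,\sigma}(\tau,U)=0$ if and only if $\tau(u)=Au+b$ on $U$ with $\sigma_0\|A\|\le\sigma$.*

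Thus (1) already covers every exact case. The proof is in Appendix A.

### 3.2 Computational Primitive: Warping at Complex Pixel Positions

To compensate approximately, we evaluate the warp at complex points. Given $R>0$, define the real, signed kernel

$$S_\tau(x,w)=\mathbf 1_{\operatorname{dist}(x,U)\le R}\int_{|y|\le R}g_{\sigma^2}\big(w-\tau(x+iy)\big)\,g_{\sigma_0^2}(y)\,dy.\tag{5}$$

For affine $\tau$ and $R=\infty$, a Fourier transform in $w$ shows that this is the filter in (1).

**Proposition 3.2 (Explicit Filter).** *Let $\tau$ be holomorphic near $\{x+iy:\operatorname{dist}(x,U)\le R,\ |y|\le R\}$, with $\sigma_0\|D\tau\|\le\ell\sigma$ there and $\ell<1$. For $u\in U$ and $1\le p\le\infty$,*

$$\big\|S_\tau g_{\sigma_0^2}(\cdot-u)-g_{\sigma^2}(\cdot-\tau(u))\big\|_p\le\eta\,\|g_{\sigma^2}\|_p,\qquad \eta=\frac{2\,\mathbb P\big[\chi^2_{2n}>(1-\ell^2)R^2/\sigma_0^2\big]}{(1-\ell^2)^{n/2}}.$$

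*Proof.* Let $Z=X+iY$, with $X,Y$ independent $N(0,\sigma_0^2I)$. The output at $w$ is the expectation of $g_{\sigma^2}(w-\tau(u+Z))$ over an event containing $\{|Z|\le R\}$. The law of $Z$ is invariant under $Z\mapsto e^{i\theta}Z$. By the mean value property, $\{|Z|\le R\}$ therefore contributes $g_{\sigma^2}(w-\tau(u))\,\mathbb P[|Z|\le R]$.

We have $|\operatorname{Im}\tau(x+iy)|\le\ell\sigma|y|/\sigma_0$, so by (3) the total error is at most $2\|g_{\sigma^2}\|_p\,\mathbb E[e^{\ell^2|Y|^2/2\sigma_0^2};|Z|>R]$. Absorbing the exponential into the density of $Y$ gives the bound. ∎

For example, take $n=2$, $\ell=1/2$, $R=30$ pixels, and the value $\sigma_0=3$ used in [BYHW22]. Then $\eta<10^{-14}$.

This extends their multichannel spike formulation to nonlinear warps. Given $N$ spikes $u_i\in U$ with targets $v_i=\tau_\star(u_i)$, minimize $\sum_i\|S_\tau g_{\sigma_0^2}(\cdot-u_i)-g_{\sigma^2}(\cdot-v_i)\|_2^2$ over any family of warps that contains $\tau_\star$ and satisfies Proposition 3.2. By the triangle inequality, every minimizer $\hat\tau$ obeys

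$$\frac1N\sum_{i=1}^N\Big(1-e^{-|\hat\tau(u_i)-v_i|^2/4\sigma^2}\Big)\le2\eta^2,$$

whatever the dimension of the family.

## 4 Sharp Guarantees for Complementary Smoothing

### 4.1 Weakly Nonlinear Warps

**Theorem 4.1 (Analytic Warps, Exact Exponent).** *Let $\tau$ be real-analytic near $0\in\mathbb R^n$, with $\tau(0)=0$, $A=D\tau(0)$, $B=D^2\tau(0)$ and $\sigma_0\|A\|<\sigma$. Let $U$ be a bounded neighborhood of $0$, and put $\tau_\varepsilon(u)=\tau(\varepsilon u)/\varepsilon$. Then*

$$\lim_{\varepsilon\to0}\varepsilon^2\log\mathcal E_{\sigma_0,\sigma}(\tau_\varepsilon,U)=-\frac{\rho^2}{2},$$

*where $\rho$ is given by (2), and $\rho=\infty$ if $B=0$.*

To see where $\rho$ comes from, fix an output pixel $w$. As a function of the spike position, the output of any smoothing filter is a positive mixture of gaussians. Its logarithm therefore has second derivative at least $-\sigma_0^{-2}$ in every direction. For the desired output, the second derivative at $0$ in direction $v$ is $(\varepsilon\, w\cdot B(v,v)-|Av|^2)/\sigma^2$. The two first conflict at $|w|=\sigma\rho/\varepsilon$. The theorem says that, to exponential order, one loses only the gaussian mass beyond this radius.

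Up to translation, a planar homography that is finite at the origin has the form $u\mapsto Au/(1+p\cdot u/H)$. Here $|p|=1$, and $H$ is the distance to the line sent to infinity. Then $\varepsilon=1/H$ and $B(v,v)=-2(p\cdot v)Av$. If $A$ is a rotation scaled by $a<\sigma/\sigma_0$, the optimal error as $H\to\infty$ is

$$\exp\Big(-(1+o(1))\,\frac{(\sigma^2-a^2\sigma_0^2)^2}{8a^2\sigma^2\sigma_0^4}\,H^2\Big).$$

### 4.2 Polynomial Warps at Coarse Scales

The guarantee of [BYHW22] calls for large $\sigma$, so it is also natural to fix the warp and increase the smoothing. In this limit the higher derivatives do matter.

**Theorem 4.2 (Polynomial Warps, Optimal Smoothing).** *Fix $\sigma_0$, a bounded set $U$ with nonempty interior, and a polynomial map $f:\mathbb R^n\to\mathbb R^m$ of degree $k\ge2$. As $\sigma\to\infty$,*

$$\log\frac1{\mathcal E_{\sigma_0,\sigma}(f,U)}\asymp\sigma^{\frac2{k-1}}(\log\sigma)^{\frac{k-2}{k-1}},$$

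*with constants depending on $f$, $U$ and $\sigma_0$. If $k=2$, the left side equals $(1+o(1))\,\sigma^2/(2\sigma_0^4\beta^2)$, where $\beta=\max_{|v|=1}|D^2f(v,v)|$.*

Equivalently, the least smoothing that achieves error $\delta\to0$ satisfies

$$\sigma^2\asymp\frac{\log^{k-1}(1/\delta)}{(\log\log(1/\delta))^{k-2}}.$$

For the problem of [LBP25], turning $N(\theta,1)$ into $N(\theta^2,\sigma^2)$ uniformly over $|\theta|\le1$ has the sharp threshold $\sigma^2=(8+o(1))\log(1/\delta)$.

### 4.3 The Role of Analyticity

Finally, we fix both the warp and the region, and refine the resolution.

**Theorem 4.3 (Exponential Accuracy and Analyticity).** *Let $U$ be a closed ball of positive radius, and write $\mathcal E(\varepsilon)=\mathcal E_{\varepsilon\sigma_0,\varepsilon\sigma}(\tau,U)$.*

*(a) If $\tau$ is real-analytic near $U$ and $\sigma_0\|D\tau\|<\sigma$ on $U$, then $\mathcal E(\varepsilon)\le e^{-c/\varepsilon^2}$ for some $c>0$ and all small $\varepsilon$. The normalized positive part of (5) achieves this.*

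*(b) If an arbitrary map $\tau$ satisfies such a bound, then it is real-analytic in the interior of $U$, with $\sigma_0\|D\tau\|\le\sigma$.*

## 5 Discussion

**Signed filters.** Our lower bounds use nonnegativity. We have not determined the optimal error among signed filters of bounded gain, such as (5).

**Large regions.** The proof of Theorem 4.1 allows $U$ to grow, provided its radius is $o(1/\varepsilon)$. At radius of order $1/\varepsilon$, Theorem 4.3 gives exponential accuracy, but the exact exponent remains open.

**Implementation.** All results concern the continuum model. The filters behind Theorems 4.1 and 4.2 are asymptotic constructions, and we have not analyzed their computational cost. For an unrolled network, (5) is the natural candidate, since it is an average of gaussians that depends smoothly on the warp.

## Appendix A. Proofs of the Lower Bounds

Replacing $\tau$ by $\tau(\sigma_0\,\cdot)/\sigma$, we may take $\sigma_0=\sigma=1$. By translation, we may take $0\in U$ and $\tau(0)=0$. Write $g=g_1$, $\mathcal E=\mathcal E_{1,1}(\tau,U)$, and

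$$M_w(u)=\frac{e^{u\cdot u/2}\,g(w-\tau(u))}{g(w)}=\exp\Big(\tfrac12u\cdot u+w\cdot\tau(u)-\tfrac12\tau(u)\cdot\tau(u)\Big).$$

**Lemma A.1.** *Let $a_j$ be finitely many points with all $a_j+a_l\in U$. Let $c_j$ be measurable complex functions on a Borel set $W\subset\mathbb R^m$, with $|c_j|\le C_j$. Then*

$$-\int_W\sum_{j,l}c_j(w)\overline{c_l(w)}\,M_w(a_j+a_l)\,g(w)\,dw\le\mathcal E\sum_{j,l}C_jC_l\,e^{|a_j+a_l|^2/2}.$$

*Proof.* Fix $K$. In the integral, replace each measure $g(w-\tau(u))\,dw$ by $Kg(\cdot-u)$. Since $e^{|u|^2/2}g(x-u)=e^{u\cdot x}g(x)$, the integral becomes

$$\int\!\!\int_W\Big|\sum_jc_j(w)e^{a_j\cdot x}\Big|^2K(x,dw)\,g(x)\,dx\ge0.$$

The replacement changes it by at most the error of $K$ times $\sum C_jC_le^{|a_j+a_l|^2/2}$. Take the infimum over $K$. ∎

**Lemma A.2 (Three Spikes).** *Suppose $\pm d\in U$ and $|d|,|\tau(\pm d)|\le D$. Put*

$$\Gamma=\tau(d)+\tau(-d),\qquad\kappa=|d|^2-\tfrac12|\tau(d)|^2-\tfrac12|\tau(-d)|^2.$$

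*If $\Gamma\ne0$ and $T=|\kappa|/|\Gamma|+3$, then $\mathcal E\ge c_m|\Gamma|\,e^{-T^2/2-DT-D^2}$, where $c_m>0$ depends only on $m$.*

*Proof.* Take $a_\pm=\pm d/2$ and $c_\pm=\pm M_w(\pm d)^{-1/2}$. The sum under the integral in Lemma A.1 equals

$$2-2e^{-(\kappa+w\cdot\Gamma)/2}\le\kappa+w\cdot\Gamma.$$

Let $W$ be the unit ball centered at $-(T-1)\Gamma/|\Gamma|$. On $W$ this sum is at most $-|\Gamma|$, while $|w|\le T$ and $|c_\pm|^2\le e^{DT+D^2/2}$. Apply Lemma A.1. ∎

**Proof of Proposition 3.1.** Sufficiency is (1), with a possibly degenerate gaussian. For necessity, let $\Theta(t)$ be the $L^1$ distance between two standard gaussians whose means are $t$ apart. It is continuous, strictly increasing and independent of dimension. Markov kernels contract total variation, so

$$\Theta(|\tau(u)-\tau(u')|)\le\Theta(|u-u'|)+2\mathcal E.\tag{6}$$

If $\mathcal E=0$, then $\tau$ is therefore $1$-Lipschitz. Lemma A.2, centered at each point of $U$, shows that $\tau$ preserves midpoints. Hence it is affine. ∎

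**Lower bound in Theorem 4.1.** We may assume $B\neq0$. Let $v$ attain the minimum in (2), and take $d=sv$ for a small fixed $s>0$. For the warp $\tau_\varepsilon$,

$$\Gamma=\varepsilon s^2B(v,v)+o(\varepsilon),\qquad\kappa\to s^2(1-|Av|^2),\qquad D=O(1).$$

Thus $T=(\rho+o(1))/\varepsilon$, and Lemma A.2 gives the bound. ∎

**Lower bound on $\mathcal E$ in Theorem 4.2.** Take $\sigma_0=1$, $0\in\operatorname{int}U$ and $f(0)=0$. The normalized warp is $\tau=f/\sigma$. If $k=2$, apply Lemma A.2 along a direction attaining $\beta$. This gives $T=(1+o(1))\sigma/\beta$, as required.

Now let $k\ge3$. Restrict to a line through $0$ on which $f$ has degree $k$, and parameterize it by arclength. Then $f(t)=f_kt^k+\cdots$ with $f_k\ne0$, and $U$ contains $[0,2s]$ for some $s\in(0,1]$. Define $L$ by $L^{k-1}\log L=\sigma^2$. Let $W$ be the unit ball centered at $-2\sqrt{L\log L}\,f_k/|f_k|^2$. Uniformly for $w\in W$ and complex $|z|\le4$,

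$$M_w(\sqrt L\,z)=\exp\big(L(z^2/2-2z^k+o(1))\big).\tag{7}$$

We first exhibit a failure of positivity at complex nodes. Put $\zeta=e^{i\pi/k}$, $z_1=\sqrt L\,\zeta/2$ and $z_2=\bar z_1$. Let $d_2=1$, and choose $d_1=d_1(w)$ of modulus one with $d_1M_w(\sqrt L\,\zeta)<0$. The real part of $z^2/2-2z^k$ is at least $7/4$ at $\zeta$ and at most $1/2$ at $\operatorname{Re}\zeta$. So for large $L$,

$$\sum_{p,q=1}^2d_p\bar d_q\,M_w(z_p+\bar z_q)=2M_w(\sqrt L\operatorname{Re}\zeta)-2|M_w(\sqrt L\,\zeta)|\le-2.\tag{8}$$

We transfer this to the real nodes $a_j=js/N$, $0\le j\le N$. Their Lagrange basis satisfies

$$\sum_j|\ell_j(z)|\le\Big(\frac{2e(|z|+s)}{s}\Big)^N,\qquad\sum_j\frac{\ell_j(z)}{t-a_j}=\frac1{t-z}\Big(1-\prod_j\frac{z-a_j}{t-a_j}\Big).$$

For $|z|=\sqrt L/2$ and $|t|=2\sqrt L$, the product has modulus at most $2^{-N}$. Set $c_j=d_1\ell_j(z_1)+d_2\ell_j(z_2)$. Apply Cauchy's formula to $M_w(t+t')$ on $|t|=|t'|=2\sqrt L$, and use (7). This shows that $\sum c_j\bar c_lM_w(a_j+a_l)$ differs from the sum in (8) by at most $2^{-N}e^{CL}$.

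Choose $N=O(L)$ to make this difference at most $1$. Lemma A.1 then gives

$$\mathcal E\ge(C\sqrt L)^{-2N}\int_Wg\ \ge\ e^{-C'L\log L}.$$

Finally, $L\log L\asymp\sigma^{2/(k-1)}(\log\sigma)^{(k-2)/(k-1)}$. ∎

## Appendix B. Proofs of the Upper Bounds

Here both variances equal $h=1/L$, and $L$ is large. Fix $\lambda\in(0,1)$ and $R\in(0,1]$. Unless stated otherwise, constants and the threshold for $L$ depend only on $n,m,\lambda,R$. Unnumbered constants may change from line to line.

Call $\psi$ *admissible* if it is holomorphic on $\{|z|<4R\}\subset\mathbb C^n$, with $\psi(0)=0$ and $\|\nabla^2\psi\|\le1-\lambda$ there. For real $|x|\le R$, define the real number

$$f_\psi(x)=\int_{|y|\le R}e^{-L\psi(x+iy)}g_h(y)\,dy.$$

We first modify $f_\psi$ to a nonnegative function whose blur agrees with $e^{-L\psi}$ to very high order. We then assemble these functions, one for each output pixel, into a Markov kernel.

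### B.1 Nonnegative Deconvolution

**Lemma B.1 (Positivity).** *There are $a_0\in(0,R/2]$ and $C_0$ such that, if $\psi$ is admissible and $s=|x|+|\nabla\psi(0)|\le2a_0$, then*

$$C_0^{-1}e^{-C_0s^2L}\le f_\psi(x)\le C_0e^{C_0s^2L}.$$

*Proof.* Let $\Phi(z)=\frac12(z-x)\cdot(z-x)-\psi(z)$ and

$$I(x')=(L/2\pi)^{n/2}\int_{|y|\le R}e^{L\Phi(x'+iy)}\,dy,$$

so that $f_\psi(x)=I(x)$. Take $a_0\le\lambda R/2$. The map $x'\mapsto x+\nabla\psi(x')$ is a contraction of the real ball $|x'|\le s/\lambda$, and its fixed point $x_*$ is a critical point of $\Phi$. On this ball $|\Phi|\le Cs^2$, and Taylor's theorem gives

$$\operatorname{Re}\Phi(x'+iy)\le\Phi(x')-\lambda|y|^2/2.\tag{9}$$

By the Cauchy–Riemann equations and the divergence theorem, $\nabla I$ is a boundary integral over $|y|=R$. Hence

$$|I(x)-I(x_*)|\le CL^{n/2}e^{L(Cs^2-\lambda R^2/2)},$$

which is $o(e^{L\Phi(x_*)})$ if $a_0$ is small.

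In $I(x_*)$, substitute $y=t/\sqrt L$. The third derivatives of $\psi$ are uniformly bounded on $|z|\le3R$ by Cauchy's estimates, and (9) provides the dominating function $e^{-\lambda|t|^2/2}$. Thus, uniformly in $\psi$ and $x$,

$$e^{-L\Phi(x_*)}I(x_*)=\det\big(\mathrm{Id}-\nabla^2\psi(x_*)\big)^{-1/2}+o(1).$$

The leading term lies in $[2^{-n/2},\lambda^{-n/2}]$, which proves the claim. ∎

**Lemma B.2 (Propagation of Smallness).** *Let $D$ be holomorphic near $\{|z|\le2a\}$. Suppose $|D|\le e^{CL}$ on this ball and $|D|\le e^{-cL}$ at its real points. Then $|D|\le e^{-cL/2}$ on a complex ball about $0$ whose radius depends only on $a,c,C$.*

*Proof.* Given small $x+iy$ with $y\neq0$, consider $t\mapsto D(x+ty/|y|)$ on the upper half-disc of radius $a$. The two-constants theorem [Ran95] gives $\log|D(x+iy)|\le\omega CL-(1-\omega)cL$, where $\omega$ is the harmonic measure of the semicircle seen from $i|y|$. This measure tends to zero with $|y|$. ∎

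**Lemma B.3 (Moment Matching).** *Let $s^2L\ge1$. Let $D$ be holomorphic near the polydisc $\max_j|z_j|\le s$, with $|D|\le1$ on it. There is a real function $Q$, supported in $[-s,s]^n$ and linear in $D$, such that*

$$|Q|\le e^{C_1s^2L},\qquad|(g_h*Q)(u)-D(u)|\le(C_1|u|/s)^{s^2L}\quad\text{for }|u|\le s.$$

*The constant $C_1$ depends only on $n$.*

*Proof.* Let $N=\lfloor s^2L\rfloor$. For $|\alpha|\le N$, put $\nu_\alpha=(sL)^{-|\alpha|}\partial^\alpha[e^{Lz\cdot z/2}D](0)$. Cauchy's estimates give

$$|\nu_\alpha|\le\alpha!\,(s^2L)^{-|\alpha|}e^{ns^2L/2}\le e^{ns^2L/2}.$$

Let $p$ be the polynomial of degree at most $N$ with $\int_{[-1,1]^n}t^\alpha p(t)\,dt=\nu_\alpha$ for all $|\alpha|\le N$. The coefficients of the orthonormal Legendre polynomial of degree $j$ have absolute sum at most $4^j$. Expanding $p$ in products of these polynomials gives $|p|\le(N+1)^n16^Ne^{ns^2L/2}$ on the cube.

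Set $Q(x)=s^{-n}p(x/s)/g_h(x)$ on $[-s,s]^n$. This satisfies the first bound, and

$$e^{Lz\cdot z/2}(g_h*Q)(z)=\int_{[-1,1]^n}p(t)\,e^{sL\,t\cdot z}\,dt.$$

So all derivatives of $g_h*Q-D$ of order at most $N$ vanish at $0$. This difference is bounded by $e^{Cs^2L}$ on the polydisc, and the Schwarz lemma gives the second bound. ∎

Call a quantity *negligible* if, for some constants $c,C>0$, it is bounded in absolute value by $(C|u|)^{cL}$ for real $|u|\le c$. This property is preserved by finite sums and by multiplication by $e^{O(L)}$.

**Proposition B.4.** *For each $a\in(0,a_0]$ there are $b\in(0,a]$ and $c>0$ with the following property. If $\psi$ is admissible and $|\nabla\psi(0)|\le b$, then there is $f^a_\psi\ge0$, supported in $|x|\le a$, such that*

$$|f^a_\psi-f_\psi|\le e^{-cL}f_\psi\ \text{ on }|x|\le a,\qquad (g_h*f^a_\psi)(u)-e^{-L\psi(u)}\ \text{ is negligible.}$$

*The constants and the threshold for $L$ may depend on $a$, but not on $\psi$.*

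*Proof.* Let $D=e^{-L\psi}-g_h*(\mathbf 1_{|x|\le a}f_\psi)$. Take $a'\le a/4$, and suppose $|\nabla\psi(0)|\le a'$ and $|u|\le2a'$. With $Z=X+iY$ and $X,Y$ independent $N(0,hI)$,

$$D(u)=e^{-L\psi(u)}-\mathbb E\big[e^{-L\psi(u+Z)};\,|u+X|\le a,\ |Y|\le R\big].$$

The event contains $\{|Z|\le a/2\}$, which contributes $e^{-L\psi(u)}\mathbb P[|Z|\le a/2]$ by the mean value property. On the whole event, $|\psi(u+Z)|\le(1-\lambda)|Z|^2/2+Ca'$. Therefore

$$|D(u)|\le2e^{Ca'L}\,\mathbb E\big[e^{(1-\lambda)L|Z|^2/2};\,|Z|>a/2\big]\le Ce^{(Ca'-\lambda a^2/16)L}.$$

Fix $a'$ so small that this is at most $e^{-c_1L}$ with $c_1>0$. On the complex ball $|z|\le2a'$ we have $|D|\le e^{CL}$, by (3) and Lemma B.1. Lemma B.2 then gives $|D|\le e^{-c_1L/2}$ on a fixed complex ball.

Choose $b$ so that this ball contains the polydisc of radius $b$, and so that

$$\sqrt n\,b\le a',\qquad\big(C_1+C_0(\sqrt n+1)^2\big)b^2\le c_1/4.$$

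Lemma B.3 with $s=b$, applied to $e^{c_1L/2}D$ and rescaled, gives $Q$ for which $g_h*Q-D$ is negligible. On its support, Lemma B.1 gives

$$|Q|\le e^{(C_1b^2-c_1/2)L}\le C_0e^{-c_1L/4}f_\psi.$$

Take $f^a_\psi=\mathbf 1_{|x|\le a}f_\psi+Q$. ∎

### B.2 Assembling a Mass-Preserving Filter

**Proposition B.5.** *Let $\tau$ be holomorphic on $\{|z|<4R\}$, with $\tau(0)=0$ and $\|D\tau\|\le1-\lambda$ there. Let $r\ge R$, and suppose that $\psi_w=\frac12\tau\cdot\tau-w\cdot\tau$ is admissible for every real $|w|\le r$. Then there is a Markov kernel $K$ such that, for $|u|\le c$,*

$$\big\|Kg_h(\cdot-u)-g_h(\cdot-\tau(u))\big\|_1\le2\int_{|w|>r}g_h(w-\tau(u))\,dw+(C|u|)^{cL}.$$

*The constants and the threshold for $L$ do not depend on $r$ or $\tau$.*

*Proof.* The desired output is $q_u(w)=g_h(w)e^{-L\psi_w(u)}$. Put $A=D\tau(0)$ and $\xi_w=A^*w=-\nabla\psi_w(0)$, so that $|\xi_w|\le(1-\lambda)|w|$. The functions supplied below by Proposition B.4 depend continuously on $w$ by construction, so all kernels are measurable.

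**Step 1: a central kernel with mass at most $1+e^{-cL}$.** Apply Proposition B.4 with $a=a_0/4$, obtaining $b$, and set

$$J(x,w)=\mathbf 1_{|w|\le b}\,g_h(w)\,f^{a}_{\psi_w}(x)\ge0.$$

Then $Jg_h(\cdot-u)=\mathbf 1_{|w|\le b}\,q_u$ up to a negligible $L^1$ error. By Lemma B.1, there is $C_2$ such that for each fixed $s\in(0,b]$ and large $L$,

$$J(x,w)\ge e^{-C_2s^2L}\qquad(|x|,|w|\le s).\tag{10}$$

To bound the mass of $J$, fix $|x|\le a_0/4$ and let

$$S(x,w)=\int_{|y|\le R}g_h(w-\tau(x+iy))\,g_h(y)\,dy.$$

By (3), $\int S\,dw\le1$. For $|w|\le a_0$, we have $S=g_h(w)f_{\psi_w}(x)>0$ by Lemma B.1. With $G$ a standard gaussian vector, (3) also gives

$$\int_{|w|>a_0}|S|\,dw\le\int_{|y|\le R}g_h(y)\,e^{(1-\lambda)L|y|^2/2}\;\mathbb P\big[|x|+|y|+\sqrt h\,|G|>a_0\big]\,dy\le e^{-cL}.\tag{11}$$

For the last inequality, the probability is exponentially small when $|y|\le a_0/4$, and the remaining $y$ have exponentially small total weight. It follows that $\int_{|w|\le b}S\,dw\le1+e^{-cL}$. Hence, for some $c_2>0$,

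$$\int J(x,w)\,dw\le1+e^{-c_2L}\qquad\text{for all }x.\tag{12}$$

**Step 2: a kernel for all $|w|\le r$.** The function $\psi^0_w(z)=\psi_w(z)+\xi_w\cdot z$ is admissible and has zero gradient at $0$. For a small $a_1$ chosen below, set

$$F(x,w)=\mathbf 1_{|w|\le r}\,g_h(w)\,e^{L(\xi_w\cdot x-|\xi_w|^2/2)}\,f^{a_1}_{\psi^0_w}(x-\xi_w)\ge0.$$

For $|w|\le r$, completing the square gives

$$\int F(x,w)\,g_h(x-u)\,dx=g_h(w)\,e^{L\xi_w\cdot u}\,\big(g_h*f^{a_1}_{\psi_w^0}\big)(u).$$

Since $\int g_h(w)e^{L\xi_w\cdot u}dw=e^{L|Au|^2/2}$, we get $Fg_h(\cdot-u)=\mathbf 1_{|w|\le r}\,q_u$ up to a negligible $L^1$ error.

On the support of $F$ we have $|x-\xi_w|\le a_1$. There $|w|\ge|x|-a_1$, and

$$\xi_w\cdot x-\tfrac12|\xi_w|^2\le\tfrac12(1-\lambda)|w|^2+a_1|w|\le\tfrac12|w|^2-\tfrac\lambda4|w|^2+a_1^2/\lambda.$$

Put $C_3=C_0+1/\lambda$, which does not depend on $a_1$. The upper bound in Lemma B.1 now gives, for all $x$ and all $t\ge0$,

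$$\int_{|w|\ge t}F(x,w)\,dw\le Ce^{L(C_3a_1^2-\lambda t^2/8)}.\tag{13}$$

**Step 3: restoring unit mass.** Choose constants in the following order:

- $\gamma=\frac12\min\{c_2,\lambda b^2/8\}$;
- $s\in(0,b]$ with $C_2s^2\le\gamma/4$;
- $a_1\in(0,s/2]$ with $C_3a_1^2\le\min\{\gamma/4,\lambda s^2/64\}$.

Let $\theta=e^{-\gamma L}$, and define

$$K_1=(1-\theta)J+\theta\,\mathbf 1_{|w|\le b}F+\mathbf 1_{|w|>b}F,\qquad\mu(x)=\int K_1(x,w)\,dw.$$

Scaling down $J$ frees mass for the outer pixels, and the middle term restores the central output. Thus $K_1g_h(\cdot-u)=\mathbf 1_{|w|\le r}\,q_u$ up to a negligible $L^1$ error.

The excess mass in (12) is $o(\theta)$. By (13) with $t=b$, so is the mass of the last term of $K_1$. Hence

$$\mu(x)\le1-\theta/2+\theta\int F(x,w)\,dw.$$

If $|x|>s$, then $F(x,\cdot)$ is supported in $|w|\ge s/2$, and (13) gives $\mu(x)\le1$. If $|x|\le s$, then (13) with $t=0$ gives $\mu(x)\le1+Ce^{-3\gamma L/4}$.

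Let $\phi$ be the uniform probability density on $|w|\le s$, and set

$$K(x,w)=K_1(x,w)+(1-\mu(x))\,\phi(w).$$

This kernel has unit mass. Its second term can be negative only when $|x|,|w|\le s$. There it is at least $-Ce^{-3\gamma L/4}$, whereas $K_1\ge\frac12e^{-\gamma L/4}$ by (10). So $K\ge0$ for large $L$.

Finally, the outputs of $K$ and $K_1$ differ by $\phi$ times the scalar $\int(q_u-K_1g_h(\cdot-u))\,dw$. The error of $K$ is therefore at most twice that of $K_1$. ∎

### B.3 Completion of the Proofs

**Upper bound in Theorem 4.1.** Normalize $\sigma_0=\sigma=1$. By (4), the error equals $\mathcal E_{\varepsilon,\varepsilon}(\tau,\varepsilon U)$, so we take $L=\varepsilon^{-2}$. Fix $0<r<\rho$. For $|w|\le r$ and real unit $v$,

$$|v^*\nabla^2\psi_w(0)\,v|\le|Av|^2+r|B(v,v)|<1.$$

These Hessians are real symmetric, so by compactness their norms are uniformly less than one. By continuity, the hypotheses of Proposition B.5 hold for some $\lambda$ and $R$. The error is thus at most

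$$e^{-(r^2/2-o(1))L}+(C\varepsilon)^{cL}.$$

The second term is superexponentially small in $L$. Let $r\uparrow\rho$. ∎

**Upper bound on $\mathcal E$ in Theorem 4.2.** Take $\sigma_0=1$ and $f(0)=0$. By (4), the error equals $\mathcal E_{\sqrt h,\sqrt h}(\tau,\sqrt h\,U)$ with $\tau(z)=f(\sqrt L\,z)/(\sigma\sqrt L)$, for any $L$. On $\sqrt h\,U$, the last term in Proposition B.5 is at most $e^{-cL\log L}$.

If $k=2$, take $L=\sigma^2$, so that $\tau(z)=\frac12D^2f(z,z)+Df(0)z/\sigma$. For any $0<r<1/\beta$, Proposition B.5 applies with $\lambda$ and $R$ independent of large $\sigma$. It gives error $e^{-(r^2/2-o(1))\sigma^2}$. Let $r\uparrow1/\beta$.

If $k\ge3$, define $L$ by $L^{k-1}\log L=\sigma^2$. Then $\tau$ and its first two derivatives are $O(1/\sqrt{\log L})$ on $|z|<4$. So Proposition B.5 applies with $R=1$, $\lambda=1/2$ and $r=c'\sqrt{\log L}$, for a small $c'$ depending on $f$. Both error terms are at most $e^{-c''L\log L}$, matching Appendix A. ∎

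**Proof of Theorem 4.3.** Normalize $\sigma_0=\sigma=1$ and let $L=\varepsilon^{-2}$.

(a) By compactness, there are small $\lambda$ and $R$ such that, for every $x$ within distance $R$ of $U$, the map $z\mapsto\tau(x+z)-\tau(x)$ satisfies the hypotheses of Proposition B.5 with $r=R$. Apply Step 1 of its proof at the origin. It shows that $S_\tau(x,w)>0$ for $|w-\tau(x)|\le a_0$, and by (11) that the negative part has mass at most $e^{-cL}$.

By (3), $\int S_\tau(x,w)\,dw=1-O(e^{-cL})$. So the normalized positive part is within $O(e^{-cL})$ of $S_\tau(x,\cdot)$ in $L^1$. The remaining $x$ carry exponentially small input mass, and the kernel may be defined arbitrarily there. Proposition 3.2 completes the proof.

(b) Split a segment $[u,u']\subset U$ into $j$ equal pieces, and take $\varepsilon=|u-u'|/j$. By (4) and (6), the endpoints of each piece have images at distance at most $(1+o(1))\varepsilon$. Letting $j\to\infty$ shows that $\tau$ is $1$-Lipschitz, and hence bounded.

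For large integers $L$, choose kernels $K_L$ with error at most $2e^{-cL}$. Let $\pi(w)$ be the $i$th coordinate of $w$, clipped at $\pm(\sup_U|\tau|+1)$, and define the entire function

$$T_L(z)=\iint\pi(w)\,K_L(x,dw)\,g_{1/L}(x-z)\,dx.$$

By (3), $|T_L(z)|\le Ce^{L|\operatorname{Im}z|^2/2}$. On $U$ we have $|T_L-\tau_i|\le e^{-c'L}$. At any interior point of $U$, Lemma B.2 shows that $T_{L+1}-T_L$ is exponentially small on a complex ball independent of $L$. So $T_L$ converges uniformly on that ball, and its limit is a holomorphic extension of $\tau_i$. ∎
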